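# Diversity Takes a Few Looks: The Optimal Streaming Ratio for Maximum Induced Cardinality in Any Number of Passes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The maximum induced cardinality (MIC) objective scores a list of $k$ recommendations by the expected number of items that a determinantal point process (DPP) picks from it. Liu et al. [18] gave streaming algorithms for MIC whose worst-case guarantee decays like $\Lambda^{-2}$, where $\Lambda$ bounds the eigenvalues of the $k\times k$ principal submatrices of the kernel.

We determine the true dependence on the spectrum, including its leading constant, for every number of passes. For $\ln^7\Lambda\le k\le\Lambda$, the best approximation ratio attainable with $r$ passes and small memory is

$$\frac{4+o(1)}{\sqrt{\ln^{(r)}\Lambda}},$$

where $\ln^{(r)}$ is the $r$-fold logarithm. A deterministic algorithm that stores $\tilde O(k)$ items attains this ratio. No randomized algorithm with memory polynomial in $k$ and in the logarithm of the stream length does better. In particular, for unit-diagonal kernels a constant ratio takes $\log^*k\pm O(1)$ passes. For sliding windows we come within a factor $2+o(1)$ of the best possible ratio, and we remove the square root of the window length from the memory bound of [18].

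## KEYWORDS

determinantal point process, maximum induced cardinality, multi-pass streaming, sliding windows, round elimination

## 1 INTRODUCTION

A recommender must often choose a short, varied list from a stream of candidates that it cannot afford to store. This paper asks how much value is necessarily lost by not storing them.

**Induced cardinality.** Let $L$ be a positive semi-definite kernel on a set $N$ of $n$ items. Gillenwater et al. [13] model a user who is shown $S\subseteq N$ as drawing a subset from the DPP with kernel $L_S$. The expected size of that subset is

$$f(S)=\mathrm{Tr}\big(I-(I+L_S)^{-1}\big).$$

The MIC problem asks for a set attaining $\mathrm{OPT}=\max_{|S|\le k}f(S)$. The function $f$ is monotone and subadditive, but it is not submodular.

**What was known for streams.** Liu et al. [18] gave an insertion-only algorithm with $\tilde O(k)$ memory. They also gave a sliding window algorithm, MANTIS, with $\tilde O(k\sqrt w)$ memory for windows of length $w$. Both ratios depend on eigenvalues of submatrices of $L$, and both are of order $\Lambda^{-2}$ in the worst case. This matters even for the unit-diagonal kernels in their experiments, where $\Lambda$ can be as large as $k$.

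Offline analyses of the greedy algorithm through the submodularity ratio [6] also lose polynomially in the spectrum. Regularized determinantal sampling [9, 10] avoids such losses, but it needs access to all the items. In a stream, one can get ratio $\Omega(1/\ln\Lambda)$ by running the submodular algorithm of [4] on $\ln\det(I+L_S)$; see inequality (4) below. We know of no published streaming lower bound for MIC.

**Our contributions.** We show that the spectrum must enter the guarantee, and we determine how.

- **Algorithm.** With $r$ passes and $\tilde O(k)$ stored items we obtain ratio $(4-o(1))/\sqrt{\ln^{(r)}\Lambda}$ (Theorem 4.1).
- **Lower bound.** Ratio $(4+\varepsilon)/\sqrt{\ln^{(r)}\Lambda}$ requires about $(n/k)^{1/r}$ bits, even to estimate OPT (Theorem 5.1).
- **Sliding windows.** Ratio $(2-o(1))/\sqrt{\ln\Lambda}$ needs only $\tilde O(k)$ stored items (Theorem 4.4).
- **Limits of the obstruction.** For fixed $r$, memory $\tilde O(kn^{1/r})$ gives a constant ratio, so the exponent $1/r$ is tight. One pass in random order also gives a constant ratio (Theorem 4.5).

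| Setting | Ratio | Memory | Source |
|---|---|---|---|
| One pass | $\Omega(\Lambda^{-2})$ | $\tilde O(k)$ | [18] |
| Sliding window | $\Omega(\Lambda^{-2})$ | $\tilde O(k\sqrt w)$ | [18] |
| $r$ passes | $(4-o(1))/\sqrt{\ln^{(r)}\Lambda}$ | $\tilde O(k)$ | Theorem 4.1 |
| $r$ passes | $(4+\varepsilon)/\sqrt{\ln^{(r)}\Lambda}$ | needs $\tilde\Omega((n/k)^{1/r})$ | Theorem 5.1 |
| Sliding window | $(2-o(1))/\sqrt{\ln\Lambda}$ | $\tilde O(k)$ | Theorem 4.4 |

*Table 1: Earlier and new bounds.*

Each of our passes keeps the items with large ridge leverage scores. This is a regularized form of the online coreset rule of Woodruff and Yasuda [21]. Square roots of logarithms also appear in their geometric guarantees and in those of [19]. We introduce *anchors*: sets of at most $k$ items relative to which the kernel behaves as though $\Lambda$ had been replaced by its logarithm.

Our lower bound hides useful vectors among nearly orthogonal decoys, as Indyk et al. [15] do for composable coresets. It reveals each hidden index only to later players, as in [12], and it uses round elimination in the style of [1, 2]. The main new step is a recursive geometric embedding that spends one exponential in $\Lambda$ per pass.

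## 2 BACKGROUND

**Notation used in this paper.** Write $L_{e,e'}=\langle v_e,v_{e'}\rangle$, and let $\lambda_{1,S}\ge\lambda_{2,S}\ge\cdots$ be the eigenvalues of $L_S$, padded with zeros. With $\phi(x)=x/(1+x)$ we have $f(S)=\sum_i\phi(\lambda_{i,S})$. The set $O$ is an optimal solution.

The algorithms are given a number $\Lambda\ge3$ such that $\lambda_{1,S}\le\Lambda$ whenever $|S|\le k$. Any $\Lambda\ge k\max_eL_{e,e}$ has this property. Put $\ln^{(0)}x=x$ and $\ln^{(p+1)}x=\max\{1,\ln(\ln^{(p)}x)\}$. Let $\log^*x$ be the least $p$ with $\ln^{(p)}x=1$.

Unless stated otherwise, $o(1)$ tends to zero as $\ln^{(r)}\Lambda\to\infty$, uniformly in the other parameters. The notation $\tilde O$ hides logarithmic factors.

**Leverage scores.** Define

$$M_S=I+\sum_{e\in S}v_ev_e^T,\qquad q(e|S)=v_e^TM_S^{-1}v_e,\qquad g(S)=\ln\det M_S=\sum_i\ln(1+\lambda_{i,S}).$$

The score $q(e|S)$ is nonincreasing in $S$, and

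$$f(S)=\mathrm{Tr}(I-M_S^{-1})=\sum_{e\in S}q(e|S).\tag{1}$$

This shows that $f$ is monotone and subadditive. The matrix determinant lemma gives

$$\begin{aligned}g(S+e)-g(S)&=\ln(1+q(e|S))&&(e\notin S),\\ g(S-e)-g(S)&=\ln(1-q(e|S))&&(e\in S).\end{aligned}\tag{2}$$

Consequently, for $T\subseteq S$,

$$\max\{f(S)-f(T),\ g(S)-g(T)\}\le\sum_{e\in S\setminus T}q(e|T).\tag{3}$$

For $x,B\ge0$ we also have

$$\min\{\ln(1+x),B\}\le(1+B)\,\phi(x).\tag{4}$$

Indeed, $\ln(1+x)\le(1+\ln(1+x))\phi(x)$ proves this for $x\le e^B-1$, and beyond that point only the right side grows.

Finally, for every subspace $W$,

$$f(S)\le\dim W+\sum_{e\in S}\mathrm{dist}(v_e,W)^2,\tag{5}$$

because the last sum is at least $\sum_{i>\dim W}\lambda_{i,S}$ by the Eckart–Young theorem.

**Memory model.** For algorithms we follow [18]: we count stored items, and we may evaluate the kernel on them. This suffices, since $q(e|S)=L_{e,e}-L_{e,S}(I+L_S)^{-1}L_{S,e}$. Time counts arithmetic operations. The lower bound counts bits and allows unlimited computation.

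## 3 SIMPLE ROUTINES FOR STORED SETS

Fix a target value $\theta>0$, and write $\alpha=\theta/k$. Assume $\alpha\le1/4$. Each routine below searches a stored set $S$ for at most $k$ items of value at least $\theta$. We say that it *fails* if its output has smaller value. Each failure tells us something about $S$.

**Exchanging items.** An item $e$ *violates* $T$ if $e\notin T$ and $q(e|T)>4\alpha$. The first routine is a variant of Fedorov's exchange method [11].

**Algorithm 1** Exchange$(S)$

1. $T\leftarrow\emptyset$.
2. While $f(T)<\theta$ and some $e\in S$ violates $T$:
   - if $|T|=k$, delete the item $e'\in T$ with the smallest $q(e'|T)$;
   - add $e$ to $T$.
3. Return $T$.

**Lemma 3.1.** *Exchange makes at most $k(1+\ln(1+\Lambda))+1$ steps. If it fails, then no item of $S$ violates its output, and every $U\subseteq S$ with $|U|\le k$ has $f(U)<5\theta$.*

*Proof.* By (1), a deleted item has score below $\alpha$. By (2), each step therefore raises $g(T)$ by at least $\ln((1-\alpha)(1+4\alpha))\ge\ln(1+2\alpha)\ge\alpha$. Before each step, (4) gives $g(T)\le(1+\ln(1+\Lambda))\theta$. This bounds the number of steps.

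On failure the loop stopped because no violator remained. Then (3) gives $f(U)\le f(T\cup U)<\theta+4\alpha k=5\theta$. □

**Thinning a set.** The second routine deletes items greedily, as in [3], while moving a scale parameter, as in the barrier method [5]. It is a deterministic counterpart of regularized volume sampling [10]. Let $f_\gamma$ be the objective for the kernel $\gamma L$, and put $\gamma_j=(k-2\theta)/(j-2\theta)$ for $j\ge k$.

**Algorithm 2** Thin$(S)$

1. While $|S|>k$, delete the item $e$ that maximizes $f_{\gamma_{|S|-1}}(S-e)$.
2. Return $S$.

**Lemma 3.2.** *Let $\pi=(k-2\theta)/\max\{k,|S|\}$. If Thin$(S)$ fails, then $f_\pi(S)<\theta$.*

*Proof.* Suppose $f_\pi(S)\ge\theta$. If $|S|\le k$, then $f(S)\ge\theta$ because $\pi\le1$. Otherwise $f_{\gamma_{|S|}}(S)\ge\theta$. We show that each deletion preserves this inequality, which suffices because $\gamma_k=1$.

Let $j=|S|>k$, $\gamma=\gamma_{j-1}$ and $F=f_\gamma(S)$. Take $v_e$, $M_S$ and $q$ with respect to the kernel $\gamma L$. If $F\ge2\theta$, then by (1) deleting the item of smallest score leaves value at least $(1-1/j)F\ge\theta$.

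Now let $F<2\theta$. By the Sherman–Morrison formula, deleting $e$ loses

$$\frac{v_e^TM_S^{-2}v_e}{1-q(e|S)}.$$

Over $e\in S$, the numerators sum to $D=\gamma\,\partial_\gamma f_\gamma(S)$ and the denominators sum to $j-F>j-2\theta$. So some deletion leaves at least $F-D/(j-2\theta)$. Since $f_\gamma(S)$ is concave in $\gamma$,

$$F-\frac{D}{j-2\theta}=F-\Big(1-\frac{\gamma_j}{\gamma}\Big)D\ge f_{\gamma_j}(S)\ge\theta.\qquad\square$$

## 4 STREAMING ALGORITHMS FOR INDUCED CARDINALITY

### 4.1 Insertion-Only Streams

**Theorem 4.1.** *For every $r\ge1$ there is a deterministic $r$-pass algorithm for MIC with approximation ratio*

$$\rho_r=\frac{4-o(1)}{\sqrt{\ln^{(r)}\Lambda}}.$$

*For all $r$ and $\Lambda$, the ratio is at least $c/\sqrt{\ln^{(r)}\Lambda}$, where $c>0$ is absolute. The algorithm stores $O(k\ln(2k)\ln^2\Lambda)$ items. It takes $\tilde O(k^2)$ time per arrival and $\mathrm{poly}(k,\ln\Lambda)$ time at the end of each pass.*

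We first describe a run with a fixed target $\theta\le k/16$. Put $\ell_p=9+\ln^{(p)}\Lambda$, and let $C_0\ge64^2$ be a sufficiently large absolute constant.

**Algorithm 3** AnchoredSieve$(\theta)$

1. $T\leftarrow\emptyset$.
2. For $p=1,\dots,r$:
   - Set $\beta\leftarrow\alpha\ell_r^{1/4}$ if $p=r$ and $\ell_r\ge C_0$. Otherwise set $\beta\leftarrow16\alpha$.
   - Set $S\leftarrow T$ and read the stream. Add $e\notin S$ to $S$ whenever $q(e|S)>\beta$ and $|S|<k\ell_p$.
   - Set $T\leftarrow$ Exchange$(S)$. If $T$ or Thin$(S)$ has value at least $\theta$, return it.
3. Report failure.

A pass *fails* if it returns nothing. We will show that a failed pass still leaves a better starting set for the next one.

Call $T$ an *$\ell$-anchor* if $|T|\le k$ and every $U\subseteq N$ satisfies

$$g(T\cup U)-g(T)\le2\theta+\sum_i\min\Big\{\ln(1+\lambda_{i,U}),\ \ell+\ln\Big(1+\frac{|U|}k\Big)\Big\}.\tag{6}$$

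Splitting $U$ into sets of size at most $k$ gives $\lambda_{1,U}\le(1+|U|/k)\Lambda$. Hence the empty set is an $\ell_1$-anchor.

We need Horn's inequality [14, Theorem 3.3.4]: singular values in decreasing order satisfy $\prod_{i\le j}\sigma_i(AB)\le\prod_{i\le j}\sigma_i(A)\sigma_i(B)$ for every $j$.

**Lemma 4.2.** *Let $\ell=\ell_p$. Suppose pass $p$ starts from an $\ell$-anchor $T$, uses $\beta=16\alpha$, and fails. Then $\mathrm{OPT}<6\ell\theta$, and $T'=$ Exchange$(S)$ is a $\ln(64\ell)$-anchor.*

*Proof.* Since $f(T')<\theta$, inequalities (6) and (4) give $g(T')-g(T)\le(\ell+4)\theta$. No item of $S$ violates $T'$, so (3) gives $g(S)-g(T')\le4\alpha|S|$. Each accepted item raised $g$ by at least $\ln(1+16\alpha)\ge8\alpha$. Therefore

$$8\alpha(|S|-k)\le(\ell+4)\alpha k+4\alpha|S|.$$

Thus $|S|\le k(\ell+12)/4<k\ell$, and the size limit never rejected an item. It follows that

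$$\sum_{e\in S\setminus T'}q(e|T')\le4\ell\theta,\qquad q(e|S)\le16\alpha\quad\text{for all }e\notin S.\tag{7}$$

Applying (3) twice gives $\mathrm{OPT}\le f(S\cup O)<\theta+4\ell\theta+16\theta\le6\ell\theta$, as $\ell\ge10$.

Now fix $U$, and let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $M_{T'}^{-1}M_{T'\cup U}$. Their logarithms sum to $g(T'\cup U)-g(T')$. Since $M_{T'}\succeq I$, we have $\mu_i\le1+\lambda_{i,U}$.

For a second bound, note that $\mu_i$ is at most the $i$-th squared singular value of

$$M_{S\cup U}^{1/2}M_{T'}^{-1/2}=\big(M_{S\cup U}^{1/2}M_S^{-1/2}\big)\big(M_S^{1/2}M_{T'}^{-1/2}\big).$$

The squared singular values of both factors are at least 1. By (7), their total excesses over 1 are at most $16\theta|U|/k$ and $4\ell\theta$, respectively. For $j\ge1$, Horn's inequality and AM–GM give

$$\prod_{i\le j}\mu_i\le\Big(1+\frac{16\theta|U|}{kj}\Big)^j\Big(1+\frac{4\ell\theta}j\Big)^j\le\Big[64\ell\Big(1+\frac{|U|}k\Big)\Big]^j\Big(1+\frac\theta j\Big)^{2j}.$$

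The last factor is at most $e^{2\theta}$. Use this bound for the indices with $1+\lambda_{i,U}>64\ell(1+|U|/k)$, and use $\mu_i\le1+\lambda_{i,U}$ for the others. This is (6) for $T'$ with parameter $\ln(64\ell)$. □

The last pass uses a larger threshold, and its analysis produces the constant 4.

**Lemma 4.3.** *Let $\ell=\ell_r\ge C_0$ and $\alpha\le4/\sqrt\ell$. If pass $r$ starts from an $\ell$-anchor and fails, then*

$$\mathrm{OPT}<\big(1+C_1\ell^{-1/8}\big)\frac{\theta\sqrt\ell}4$$

*for an absolute constant $C_1>0$.*

*Proof.* Put $\delta=\ell^{-1/8}$, so that $\beta=\alpha/\delta^2\le4\delta^2$. Let

$$K=\max\{k,|S|\},\qquad\pi=(1-2\alpha)k/K,\qquad\lambda_i=\lambda_{i,S},\qquad y_i=\pi\lambda_i.$$

Lemma 3.2 gives $\sum_i\phi(y_i)<\theta$. Call $i$ *heavy* if $y_i>1/\delta$, and *light* if $y_i\le\delta$. Let $t$ be the number of heavy indices, and let $u$ be the sum of $y_i$ over light indices. Then

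$$t+u\le(1+\delta)\theta,\qquad\sum_{i\text{ not heavy}}y_i\le\frac{2\theta}\delta,\qquad\#\{i\text{ not light}\}\le\frac{2\theta}\delta.\tag{8}$$

*The size of $S$ is controlled by $t$.* At least $K-k$ items were accepted, and $|S|/k\le\ell+1$. Applying (6) with $U=S$ gives

$$(K-k)\ln(1+\beta)\le2\theta+t\big(\ell+\ln(\ell+2)\big)+\frac{2\theta}{\delta\pi}.$$

The last term equals $2\delta K\beta/(1-2\alpha)$. The left side is at least $(1-\beta)K\beta-\theta\ell^{1/4}$. Rearranging, and using $t\le2\theta$, we obtain

$$\frac{k\beta}\pi=\frac{K\beta}{1-2\alpha}\le t\ell+O(\delta\theta\ell).\tag{9}$$

In particular $K=O(k\ell^{3/4})$, which is below $k\ell$ if $C_0$ is large. The size limit was never reached, so $q(e|S)\le\beta$ for all $e\notin S$.

*The discarded value is controlled by $t+u$.* For symmetric $R$ and positive definite $M$, expanding $\|M^{-1/2}-M^{1/2}R\|_F^2\ge0$ gives $\mathrm{Tr}\,M^{-1}\ge2\,\mathrm{Tr}\,R-\mathrm{Tr}(RMR)$. With $M=M_{O\setminus S}$ this says

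$$f(O\setminus S)\le\|I-R\|_F^2+\sum_{e\in O\setminus S}\|Rv_e\|^2.\tag{10}$$

Put $\xi=1+1/(4\pi\sqrt\ell)$. Let $R$ have the eigenvectors of $M_S$, with eigenvalues $z_i=\min\{1,\sqrt{\xi/(1+\lambda_i)}\}$. Then $R^2\preceq\xi M_S^{-1}$. By (9), the sum in (10) is at most

$$\xi k\beta\le\frac{t\sqrt\ell}4+O(\delta\theta\sqrt\ell).$$

If $z_i<1$, then $\lambda_i>\xi-1$. Since $z_i(1-z_i)\le1/4$, in this case

$$(1-z_i)^2\le\frac{1+\lambda_i}{16\xi}\le\frac{\lambda_i}{16(\xi-1)}=\frac{y_i\sqrt\ell}4.$$

Use this for the light indices and $(1-z_i)^2\le1$ for the others. We get $\|I-R\|_F^2\le u\sqrt\ell/4+2\theta/\delta$.

By (8) and (10), $f(O\setminus S)\le(1+O(\delta))\theta\sqrt\ell/4$. Lemma 3.1 gives $f(O\cap S)<5\theta$, and subadditivity finishes the proof. □

We can now prove the theorem.

*Proof of Theorem 4.1.* For $y\ge1$ we have $\ln(64(9+y))\le9+\ln y$. Hence $\ln(64\ell_p)\le\ell_{p+1}$. By Lemma 4.2, every pass $p$ that is reached starts from an $\ell_p$-anchor. Define

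$$\Gamma=\begin{cases}(1+C_1\ell_r^{-1/8})\sqrt{\ell_r}/4&\text{if }\ell_r\ge C_0,\\6\ell_r&\text{otherwise.}\end{cases}$$

A target $\theta\le k/\Gamma$ meets all the assumptions on $\alpha$. By the two lemmas, its run can fail only if $\mathrm{OPT}<\Gamma\theta$. Since $\mathrm{OPT}\le k$, every target $\theta\le\mathrm{OPT}/\Gamma$ succeeds.

We guess the target lazily, following [4]. Let $\mu=\min\{1,\max_eL_{e,e}\}$, where the maximum is over the items seen so far. Keep the best singleton, whose value is at least $\mu/2$. Keep a run for each integer power $\theta$ of $1+1/\ell_r$ with

$$\mu/2\le\theta\le\min\{k\mu,\ k/\Gamma\}.$$

A run with $k\mu<\theta\le k/\Gamma$ would have accepted nothing so far, since all scores have been below $\alpha$. It can therefore be started when it enters the range. A target below $\mu/2$ is already met by the singleton.

At the end $\mathrm{OPT}\le k\mu$, so the best output has value at least $\mathrm{OPT}/((1+1/\ell_r)\Gamma)$. This gives both claims about the ratio.

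There are $O(\ell_r\ln(2k))$ live runs, each holding $O(k\ell_1)$ items. An incremental Cholesky factorization, as in [18], evaluates a score in $O(|S|^2)$ time. □

### 4.2 Sliding window streams

**Theorem 4.4.** *Let $0<\varepsilon,\nu\le1$, and suppose $L_{e,e}\ge\nu$ for all $e$. There is a deterministic sliding window algorithm with ratio $\rho_1/(2+\varepsilon)$ that stores $O(\varepsilon^{-1}k\ln(2k)\ln^2\Lambda\,\ln(2k/\nu))$ items.*

The proof, in the appendix, applies the known histogram method for subadditive objectives [7, 16] to Theorem 4.1. Taking $\varepsilon=1/\ln\Lambda$ gives the entry in Table 1.

### 4.3 More memory, or random order

**Theorem 4.5.** *Suppose $n$ is known.*

1. *For fixed $r$, an $r$-pass algorithm storing $\tilde O(kn^{1/r})$ items has ratio $1/(2r+8)$ with probability $1-O(n^{-2})$.*
2. *If the order is uniformly random, a one-pass algorithm storing $\tilde O(k)$ items has expected ratio $1/24-O(n^{-2})$.*

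This is also proved in the appendix. Part 1 uses the sample-and-prune idea of [17].

## 5 A MATCHING LOWER BOUND

**Theorem 5.1.** *Fix $\varepsilon>0$, and let $\ell=\ln^{(r)}\Lambda$ be sufficiently large in terms of $\varepsilon$. Suppose*

$$\ln^7\Lambda\le k\le n\le\exp(\ln^2\Lambda).$$

*Consider a randomized $r$-pass algorithm for streams of at most $n$ items with $L_{e,e}=\Lambda/k$ for all $e$. Suppose that with probability at least $2/3$ it outputs a number between $(4+\varepsilon)\mathrm{OPT}/\sqrt\ell$ and $\mathrm{OPT}$. Then it uses*

$$\Omega\left(\frac{(n/k)^{1/r}}{r^2\ln^3\Lambda}\right)\text{ bits.}$$

**Remark 5.1.** The hard items come from a fixed finite universe and have names of $\mathrm{polylog}\,\Lambda$ bits. The algorithm may know the kernel on this universe in advance. So the bound covers algorithms that store items and query a kernel oracle, since they can compute the value of their own solution.

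For $k\le\Lambda$ and $n=\lfloor\exp(\ln^2\Lambda)\rfloor$, the bound is superpolynomial in $k\ln n$, because $r\le\log^*\Lambda$. With Theorem 4.1 this gives the ratio stated in the abstract. The choice $\Lambda=k$ gives unit-diagonal kernels. For these, $\log^*k$ passes suffice for an absolute constant ratio, and any fixed positive ratio needs $\log^*k-O(1)$ passes.

### 5.1 A game with nested hidden indices

Fix integers $m$ and $s$. In the game $\mathcal G_0$, a bit $b$ is uniform and each of $m$ players receives it. The game $\mathcal G_p$ is sampled as follows.

1. Sample $b$ and inputs $X_1,\dots,X_m$ from $\mathcal G_{p-1}$.
2. Sample independent uniform indices $a_1,\dots,a_m\in[s]$.
3. Form $Y_j=(Y_{j,1},\dots,Y_{j,s})$ by setting $Y_{j,a_j}=X_j$. Draw the other entries independently from the marginal law of $X_j$.
4. Give player $j$ the input $(a_1,\dots,a_{j-1},Y_j)$.

A sample of $\mathcal G_r$ thus comes with an underlying sample of each $\mathcal G_p$, $p\le r$. We call these the *true* inputs.

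In one round, players $1,\dots,m$ in turn write $B$ bits each on a public board. The final guess for $b$ depends only on the board and on public randomness. We need the following lemma, which is proved in the appendix.

**Lemma 5.2.** *A randomized $p$-round protocol for $\mathcal G_p$ guesses $b$ with probability at most $1/2+pm\sqrt{B/s}$.*

### 5.2 From the game to vectors

Each player will hold $s$ nearly orthogonal blocks of vectors inside a subspace of small dimension. The next player's vectors are slightly longer, and their subspace is tilted along the previous player's hidden block. The final subspace stays close to every block except the hidden ones. Modulo that subspace, the hidden blocks form instances of the previous level.

**Parameters.** Set

$$h=\lfloor\sqrt\ell\rfloor-1,\qquad\gamma=e^{1/(2h)},\qquad s=\lfloor(n/k)^{1/r}\rfloor,\qquad d_0=k_0=\lceil\ln^4\Lambda\rceil,\qquad m_0=D_0=1.$$

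Let $c_1=h^3$ and $t_1=h^2k_0$. For $p\ge2$ let

$$c_p=36\cdot8^ph^6D_{p-1},\qquad t_p=18\cdot4^ph^4D_{p-1}d_{p-1}.$$

For $p\ge1$ let

$$m_p=c_pm_{p-1},\qquad k_p=m_pk_0,\qquad d_p=t_p+c_pd_{p-1},$$

$$K_p=2^{p+1}h^2,\qquad D_p=\big\lceil2K_p^2e^{m_p/h}D_{p-1}\big\rceil.$$

The number of players is $m=m_r$. At level $p$, the dimension will be $d_p$ and squared norms will be at most $D_p$.

**Lemma 5.3.** *For large $\ell$,*

$$D_r\le\Lambda/\ln^{10}\Lambda,\qquad m\le\ln^{3/2}\Lambda,\qquad k_r\le\ln^6\Lambda,\qquad d_r-k_r\le(h^{-1}+h^{-2})k_r.$$

*Proof.* For $p\ge1$, the definitions give $8^p\le m_p\le h\ln D_p$ and $h^2\le\ln D_p$. So for $p\ge2$,

$$m_p\le288h^6m_{p-1}^2D_{p-1}\le288D_{p-1}\ln^6D_{p-1}.$$

Also $4K_p^2D_{p-1}\le m_p/h$. For large $h$ this gives $\ln D_p\le2m_p/h\le D_{p-1}\ln^6D_{p-1}$.

Put $\Lambda_p=\ln^{(r-p)}\Lambda$, so that $\Lambda_0=\ell$ and $\Lambda_p=e^{\Lambda_{p-1}}$. We claim that $D_p\le\Lambda_p/\Lambda_{p-1}^{10}$. For $p=1$,

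$$\ln D_1\le h^2+O(\ln h)\le\ell-10\ln\ell.$$

For $p\ge2$, induction gives $\ln D_p\le\Lambda_{p-1}/\Lambda_{p-2}^4\le\Lambda_{p-1}/2$, which implies the claim. The first three bounds follow, using $m\le h\ln D_r$ and $h^2\le\ln\Lambda$.

For the last bound, $d_p/k_p=d_{p-1}/k_{p-1}+t_p/k_p$. Here $t_1/k_1=1/h$. For $p\ge2$ we have $t_p/k_p\le2^{-p}h^{-2}$ as long as $d_{p-1}\le2k_{p-1}$. Induction completes the proof. □

**The vectors.** We map each possible $\mathcal G_p$-input of a player to a list of $s^pk_0$ vectors in $\mathbb R^{d_p}$. At level 0, the list is the standard basis of $\mathbb R^{k_0}$ multiplied by the player's bit.

At level $p\ge1$, split the players into consecutive groups of size $m_p$. Each group consists of $c_p$ groups of level $p-1$. Fix a group, renumber its players $1,\dots,m_p$, and write

$$\mathbb R^{d_p}=\mathbb R^{t_p}\oplus(\mathbb R^{d_{p-1}})^{c_p}.$$

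Let $E_j:\mathbb R^{d_{p-1}}\to(\mathbb R^{d_{p-1}})^{c_p}$ be the inclusion of the summand that belongs to the subgroup of player $j$. Take linear isometries $Q_{j,i}:\mathbb R^{d_{p-1}}\to\mathbb R^{t_p}$ for $j\in[m_p]$ and $i\in[s]$, to be chosen below. Player $j$ knows $a_1,\dots,a_{j-1}$, and so knows

$$A_j=K_p^{-1}\sum_{l<j}\gamma^{-l}E_lQ_{l,a_l}^T.$$

For each $i\in[s]$ and each vector $u$ in the level-$(p-1)$ list of $Y_{j,i}$, the new list of player $j$ contains

$$x=(y,-A_jy),\qquad\text{where }y=K_p\gamma^jQ_{j,i}u.\tag{11}$$

We have $\|A_j\|\le K_p^{-1}/(\gamma-1)\le2^{-p}/h$. By induction, $\|x\|^2\le D_p$ for every possible input.

All vectors of the true level-0 lists are called *special*. A vector (11) of a true level-$p$ list is special if $i=a_j$ and $u$ is special. Each level-$p$ group has $k_p$ special vectors.

**Choosing the isometries.** We use the following bound [8, Lemma 2.2]. Project a fixed unit vector in $\mathbb R^t$ onto a uniformly random $d$-dimensional subspace. For $0<\zeta\le1$, the squared length exceeds $(1+\zeta)d/t$ with probability at most $\exp(-d(\zeta-\ln(1+\zeta))/2)\le\exp(-d\zeta^2/12)$.

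Choose all the isometries independently and uniformly. Call a sample of $\mathcal G_r$ *good* if every vector (11) in a true list, at every level, satisfies

$$\|Q_{l,a_l}^TQ_{j,i}u\|^2\le\Big(1+\frac1h\Big)\frac{d_{p-1}}{t_p}\|u\|^2\qquad\text{whenever }(l,a_l)\ne(j,i).\tag{12}$$

For a fixed sample, $u$ depends only on the isometries of lower levels. There are at most $rmn\le\exp(2\ln^2\Lambda)$ conditions. Each fails with probability at most $\exp(-k_0/(12h^2))\le\exp(-\ln^3\Lambda/12)$. By averaging, we can fix the isometries so that a sample is good with probability at least $0.99$.

**Lemma 5.4.** *Let $\eta=h^{-1/2}+2/h$. For every good sample there is a linear map $\Pi:\mathbb R^{d_r}\to\mathbb R^{k_r}$ with these properties:*

1. *$I\preceq\Pi\Pi^T\preceq(1+h^{-2})I$.*
2. *Every nonspecial vector $x$ in the level-$r$ lists has $\|\Pi x\|\le\eta$.*
3. *The special vectors can be ordered as $x_1,\dots,x_{k_r}$ so that $\|\Pi x_i-b\mathbf e_i\|\le\eta$, where $\mathbf e_i$ is the $i$-th standard basis vector.*

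*Proof.* We build a map for every group, starting with the identity at level 0. For a group at level $p$, define $P(y,z)=z+A_{m_p+1}y$. The map of the group is $P$ followed by the direct sum of the maps of its subgroups.

We have $I\preceq PP^T\preceq(1+4^{-p}h^{-2})I$. Multiplying these bounds over the levels proves property 1. It also shows that all the maps have norm at most 2.

For the vector (11),

$$Px=\sum_{l\ge j}\gamma^{j-l}E_lQ_{l,a_l}^TQ_{j,i}u=\mathbf 1[i=a_j]\,E_ju+\mathrm{err},$$

and (12) applies to every term of err.

At level 1 the maps $E_l$ have orthogonal ranges, and $\|u\|\le1$. Hence

$$\|\mathrm{err}\|^2\le\frac{1+1/h}{h^2}\sum_{l\ge0}e^{-l/h}\le\frac{(1+1/h)^2}h.$$

At level $p\ge2$, the triangle inequality and $\sum_{l\ge0}\gamma^{-l}\le3h$ give

$$\|\mathrm{err}\|\le3h\sqrt{2d_{p-1}D_{p-1}/t_p}=2^{-p}/h.$$

If $i\ne a_j$, only err remains. If $i=a_j$, then $u$ belongs to a true list of level $p-1$, and induction applies to it. The accumulated error is at most

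$$(1+1/h)h^{-1/2}+\sum_{p\ge2}2\cdot2^{-p}/h\le\eta.\qquad\square$$

### 5.3 Proof of Theorem 5.1

Let $R=\lfloor k/k_r\rfloor$. By Lemma 5.3, $k/R=(1+o(1))k_r$. Replace each level-$r$ vector $x$ by $R$ items with vector $x/\sqrt R$. Their squared norms are at most $2k_rD_r/k\le\Lambda/k$. Append one coordinate to each item so that its squared norm is exactly $\Lambda/k$.

Stream the items in player order. There are $Rk_rs^r\le n$ of them. An item is determined by its player, $O(rm)$ indices in $[s]$, a bit, a basis index and a copy number. This gives the short names promised in Remark 5.1.

Assume that the sample is good.

*Case $b=0$.* Let $W$ be the span of $\ker\Pi$ and the new coordinate axis. Since $\Pi\Pi^T\succeq I$, we have $\mathrm{dist}(x,\ker\Pi)\le\|\Pi x\|\le\eta$ for every $x$. By (5) and Lemma 5.3,

$$\mathrm{OPT}\le(d_r-k_r+1)+\frac{k\eta^2}R\le(2+o(1))\frac{k_r}h.$$

*Case $b=1$.* Let $X$ have the special vectors as its columns. Then $\|\Pi X-I\|_F^2\le k_r\eta^2$. Mirsky's inequality [20] states that $\sum_i(\sigma_i(A)-\sigma_i(A'))^2\le\|A-A'\|_F^2$. With Cauchy–Schwarz it gives $\sum_i|\sigma_i(\Pi X)-1|\le k_r\eta$. The function $\sigma\mapsto\phi(\sigma^2)$ is 1-Lipschitz, and $\|\Pi\|^2\le1+h^{-2}$. Therefore

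$$\sum_i\phi(\sigma_i(X)^2)\ge\frac{(1/2-\eta)k_r}{1+h^{-2}}.$$

Select all $Rk_r\le k$ copies of special vectors. Replication with rescaling preserves the nonzero eigenvalues of the Gram matrix. The new coordinate adds a positive semi-definite matrix to it. So $\mathrm{OPT}\ge(1/2-o(1))k_r$.

Since $h=(1-o(1))\sqrt\ell$, a correct output is at most $(2+o(1))k_r/h$ when $b=0$, and at least $(2+\varepsilon/2-o(1))k_r/h$ when $b=1$. For large $\ell$ it determines $b$.

The players simulate an $r$-pass algorithm with $B$ bits of memory by writing its state on the board. They guess $b$ with probability at least $2/3-0.01$. Lemma 5.2 gives $B=\Omega(s/(r^2m^2))$, and Lemma 5.3 gives $m^2\le\ln^3\Lambda$. □

## 6 CONCLUSION

Eigenvalues cannot be removed from small-memory guarantees for MIC with a fixed number of passes. The optimal one-pass ratio is asymptotic to $4/\sqrt{\ln\Lambda}$, and each further pass adds one more logarithm.

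The constant 4 is a worst-case asymptotic statement, and it becomes informative only for very large $\Lambda$. It does not conflict with the good empirical results in [18]. For sliding windows we have placed the leading constant between 2 and 4, and its exact value remains open.

## A APPENDIX

**Lemma 5.2.** *A randomized $p$-round protocol for $\mathcal G_p$ guesses $b$ with probability at most $1/2+pm\sqrt{B/s}$.*

*Proof.* For $p=0$ the board is empty and the claim is clear. For $p\ge1$, fix the coins by averaging, so that the protocol is deterministic. We remove its first round at a cost of $m\sqrt{B/s}$.

Let $\mu_j$ be the marginal law of $X_j$. The first message $Z_j$ of player $j$ is a function of $Y_j$ and of the context $c=(a_{<j},Z_{<j})$. For fixed $c$, let $\nu^c_j$ be the law of this message when $Y_j\sim\mu_j^{\otimes s}$. Let $\nu_j^{c,i,x}$ be that law conditioned on $Y_{j,i}=x$.

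Under $\mu_j^{\otimes s}$ the entries of $Y_j$ are independent, so their mutual informations with $Z_j$ sum to at most $B$ bits. For uniform $i$ and independent $x\sim\mu_j$, Pinsker's and Jensen's inequalities give

$$\mathbb E_{i,x}\ d_{TV}(\nu_j^{c,i,x},\nu_j^c)\le\sqrt{B/s}.\tag{13}$$

The real law of $(b,X,a,Z)$ is obtained by sampling $(b,X,a)$ and then drawing $Z_j\sim\nu_j^{c,a_j,X_j}$ for $j=1,\dots,m$. In hybrid $j$, draw each of the first $j$ messages from its unconditioned law instead, and draw the rest as before.

In hybrids $j-1$ and $j$, the context of player $j$ is independent of $(a_j,X_j)$. By (13), these two hybrids are within total variation distance $\sqrt{B/s}$. So the real law is within $m\sqrt{B/s}$ of hybrid $m$, in which $(a,Z)$ is independent of $(b,X)$.

Players of $\mathcal G_{p-1}$ can now act as follows. They publicly sample $(a,Z)$ as in hybrid $m$. Player $j$ privately samples $Y_j\sim\mu_j^{\otimes s}$, conditioned on $Y_{j,a_j}=X_j$ and on producing the message $Z_j$. If that event has probability zero, she chooses $Y_j$ arbitrarily. They then run the remaining $p-1$ rounds.

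In the real game, the law of $Y$ given $(b,X,a,Z)$ is exactly this product law, because the $j$-th message constrains only $Y_j$. The success probability therefore falls by at most $m\sqrt{B/s}$. Induction completes the proof. □

*Proof of Theorem 4.4.* Start a copy of the one-pass algorithm at every arrival, and name it by its start time. After each arrival, run the end-of-pass routines for every copy, without changing its stored sets. Let $\mathrm{val}(a)$ be the value of the best solution that copy $a$ has found so far. It is nondecreasing, it lies in $[\nu/2,k]$, and it is at least $\rho_1$ times the optimum of the items since time $a$.

While three consecutive copies $a<b<c$ have $\mathrm{val}(a)\le(1+\varepsilon)\mathrm{val}(c)$, delete $b$. Also delete the oldest copy whenever the second oldest starts no later than the first position $x$ of the window. Values now drop by a factor $1+\varepsilon$ every two copies. So there are $O(\varepsilon^{-1}\ln(2k/\nu))$ copies.

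If the oldest copy $a$ starts at $x$, return its solution. Otherwise $a<x<b$, where $b$ is the next copy, and we return the solution of $b$. The two copies became adjacent at some time $\tau\ge b$, and at that time $\mathrm{val}(a)\le(1+\varepsilon)\mathrm{val}(b)$. By subadditivity and the monotonicity of $\mathrm{val}(b)$,

$$\mathrm{OPT}[x,\mathrm{now}]\le\mathrm{OPT}[a,\tau]+\mathrm{OPT}[b,\mathrm{now}]\le\frac{2+\varepsilon}{\rho_1}\mathrm{val}(b).\qquad\square$$

*Proof of Theorem 4.5.* In both parts we keep the best singleton. We run the targets $\theta\le k/4$ that are powers of two in $[\mu/2,k\mu]$, with $\mu$ as in the proof of Theorem 4.1.

*Part 1.* Let $V_1=N$. In pass $p$, use reservoir sampling to draw $z=\lceil(k+2)n^{1/r}\ln(n+1)\rceil$ independent uniform items of $V_p$. Let $T_p$ be the output of Exchange on them, and let $V_{p+1}$ consist of the items of $V_p$ that violate $T_p$. Membership in $V_{p+1}$ can be tested from $T_1,\dots,T_p$. The first sample does not depend on $\theta$, so the targets can be chosen after pass 1.

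There are at most $(n+1)^k$ possible sets $T_p$. If an $n^{-1/r}$ fraction of $V_p$ violates one of them, the sample misses all its violators with probability at most $(n+1)^{-k-2}$. So, except with probability $r(n+1)^{-2}$, every failed pass shrinks a nonempty $V_p$ by a factor greater than $n^{1/r}$.

If all passes fail, then $V_{r+1}$ is empty. Applying (3) with $T=\bigcup_pT_p$ gives $\mathrm{OPT}<(r+4)\theta$. Hence every target $\theta\le\mathrm{OPT}/(r+4)$ succeeds.

*Part 2.* Let $J=\lceil k\ell_1\rceil+2$. If $n<2J$, store everything and apply Lemma 3.1. Otherwise take $J$ consecutive blocks of length $z=\lfloor n/(2J)\rfloor$ at the start of the stream.

Begin with $T=\emptyset$, and perform an Exchange step whenever the arriving item violates $T$. By the step bound in Lemma 3.1, either $T$ reaches value $\theta$ or some block causes no step. Freeze $T$ after the first such block. Store its later violators, up to a limit of $4(n/z)\ln n=O(J\ln n)$ items. At the end, apply Exchange to these to get $T'$. Lazy initialization is valid as before, since a run with $\theta>k\mu$ has seen no violator.

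Condition on the stream before a block. If the number of unseen violators of the current $T$ exceeds the limit, the block misses them all with probability at most $n^{-4}$. A union bound over blocks and targets shows that no limit is exceeded, except with probability $O(n^{-2})$.

Let $H$ be the last $\lceil n/2\rceil$ items. If no limit is exceeded and both $T$ and $T'$ have value below $\theta$, then (3) applied to $T\cup T'$ gives $f(O\cap H)<6\theta$. So the best output has value at least $f(O\cap H)/12$. Finally, by (1),

$$\mathbb E\,f(O\cap H)\ge\sum_{e\in O}\Pr[e\in H]\,q(e|O)\ge\mathrm{OPT}/2.\qquad\square$$
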